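# Convergence of Iterated Slice Matching beyond the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slice matching aligns distributions on $\mathbb R^d$ by repeatedly choosing directions and matching quantiles along them. It has been in use for twenty years, yet its known unconditional guarantees require a Gaussian target. We remove this restriction in two settings. When all distributions move to their one-dimensional barycenter, we prove asymptotic alignment for arbitrary distributions with finite second moments, at an average rate $O(1/T)$ in squared sliced distance. If the entropies are finite, the iterates cannot collapse, and the rate also holds relative to their current variance. For greedy directions this bound is optimal up to a factor of two. We give a polynomial-sample version as well. When one distribution is held fixed, the scheme is the classical Iterative Distribution Transfer. We show that in dimension at least three it almost surely reaches any finitely supported target exactly, in finitely many steps, from any source.

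## 1 Introduction

Many learning tasks call for maps that make several distributions agree. A fair representation should have the same law in every demographic group, and a generative model should turn noise into data. On the real line such maps are obtained by matching quantiles. In higher dimension, a popular heuristic applies this solution along some directions, picks new directions, and repeats [5, 15, 18, 23].

Each step matches the chosen projections, but it may spoil those matched earlier. Whether the process converges is therefore unclear, and it is the question we address.

Our first argument can be seen with two populations of equal size. Given a direction $\theta$, replace the score $\theta\cdot x$ of each individual by its average with the score of equal rank in the other population. The pooled variance then drops by exactly
$$\tfrac14\,\mathcal W_2^2(\mu_1^\theta,\mu_2^\theta),$$
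where $\mu_1^\theta,\mu_2^\theta$ are the laws of the scores. Hence the discrepancies met along the way are summable. This alone would leave open that both populations shrink to a point. However, the same step cannot decrease their average entropy, and entropy bounds variance from below.

**Contributions and organization.** Section 2 defines the scheme and states these two monotonicity properties (Theorem 2.3). Section 3 gives convergence and rates for the barycentric scheme (Theorem 3.1), with a matching lower bound (Proposition 3.2). It then settles convergence to a fixed, finitely supported target for $d\ge3$ (Theorem 3.3), which covers every target given as a data set. Section 4 treats distributions known only through samples (Theorem 4.1). We do not resolve the case of a fixed continuous target.

**Related work.** Iterative Distribution Transfer (IDT) is due to Pitié, Kokaram and Dahyot [18]. It converges when the target is the standard Gaussian [18, 2]. As for Gaussianization [3, 12], the proof uses the decrease of the relative entropy to that Gaussian. Cozzi and Santambrogio [6] obtain convergence and a rate for the continuous-time flow with the same target.

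For other targets, Li and Moosmüller [14] prove convergence with decreasing step sizes, under assumptions on the trajectory that exclude spurious critical points. Such points do exist [22], and the results of [20] for point clouds give convergence only towards critical points. Most recently, Thurin, Boyer and Nadjahi [21] derived rates from Łojasiewicz inequalities, whose constants they control for Gaussian distributions. Draxler et al. [7] give lower bounds for Gaussianization.

The barycentric scheme, with random or optimized directions, was proposed by Zhou, Gong, Ravikumar and Inouye [23]. We know of no convergence theorem for it. Its one-dimensional step is the optimal fair predictor of Chzhen et al. [4] and Le Gouic, Loubes and Rigollet [13]; see also [9]. The one-dimensional facts we use, namely the barycenter formula and the displacement convexity of negative entropy, are classical [1, 16]. Our potential function is a multi-group version of the negentropy index of projection pursuit [10, 11].

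**Notation.** We write $[k]=\{1,\dots,k\}$, and $\mathcal W_q$ for the Wasserstein distance of order $q$. For $X\sim\mu$ and a unit vector $\theta$, the law of $\theta\cdot X$ is $\mu^\theta$. Differential entropy is denoted by $h$, with $h(\mu)=-\infty$ if $\mu$ has no density. For a function $f$ on the unit sphere, $f^{\rm avg}$ is its uniform average and $f^{\max}$ its supremum. The letter $C$ stands for absolute constants.

## 2 The problem

Let $\mu_1,\dots,\mu_k$ be laws on $\mathbb R^d$ with finite second moments, and let $X_s\sim\mu_s$. Fix weights $p_s>0$ summing to one. Denote by $F_{s,\theta}$ and $Q_{s,\theta}$ the distribution and quantile functions of $\mu_s^\theta$. The Wasserstein barycenter of these projections has quantile function $\bar Q_\theta=\sum_sp_sQ_{s,\theta}$ [1].

The *rank* of $X_s$ along $\theta$ is
$$R_{s,\theta}=(1-\xi)\,F_{s,\theta}\big((\theta\cdot X_s)^-\big)+\xi\,F_{s,\theta}(\theta\cdot X_s),$$
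where $\xi$ is a fresh uniform variable on $[0,1]$ whose only role is to split atoms.

**Definition 2.1 (Slice matching).** The step along an orthonormal family $\Theta$ is
$$X_s'=X_s+\sum_{\theta\in\Theta}\big(\bar Q_\theta(R_{s,\theta})-\theta\cdot X_s\big)\,\theta,\qquad s\in[k].\tag{1}$$
We write $\mu_s^t$ for the laws obtained after steps along $\Theta_0,\dots,\Theta_{t-1}$, conditionally on these families.

We track the pooled variance and the average entropy,
$$V=\sum_sp_s\,\mathbb E|X_s-\bar x|^2,\qquad H=\sum_sp_s\,h(\mu_s),\qquad\text{where }\bar x=\sum_sp_s\,\mathbb EX_s .$$

**Definition 2.2 (Discrepancy).** The absolute and relative discrepancies along $\theta$ are
$$D(\theta)=\frac12\sum_{s,s'}p_sp_{s'}\,\mathcal W_2^2(\mu_s^\theta,\mu_{s'}^\theta),\qquad \Delta(\theta)=\frac{D(\theta)}{V/d}.$$

The relative discrepancy is invariant under rescaling, so shrinking the data does not reduce it. A subscript $t$ indicates that a quantity is evaluated at $(\mu_s^t)_s$.

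**Theorem 2.3 (Effect of one step).** *For every orthonormal family $\Theta_t$, the step (1) preserves $\bar x$ and satisfies*
$$V_{t+1}=V_t-\sum_{\theta\in\Theta_t}D_t(\theta),\qquad H_{t+1}\ge H_t .$$

Our relative bounds depend on the data through the single number
$$\kappa=\log\frac{2\pi eV_0}{d}-\frac{2H_0}{d}=\frac2d\sum_sp_s\,\mathrm{KL}\Big(\mu_s\,\Big\|\,\mathcal N\big(\bar x,\tfrac{V_0}{d}I\big)\Big)\ge0 .\tag{2}$$
It is finite as soon as the entropies are finite, which requires no smoothness, no lower bound on the densities and no connected support. If arbitrary data with pooled variance $V$ are perturbed by $\mathcal N(0,\sigma^2I)$ noise, then $\kappa\le\log(1+V/(d\sigma^2))$.

## 3 Convergence of the scheme

**Moving to the barycenter.** We consider two rules for choosing directions.

- Under the *random rule*, the $\Theta_t$ are independent, uniformly distributed orthonormal families of size $m\in[d]$.
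- Under the *greedy rule*, $\Theta_t$ contains a direction with $D_t(\theta)\ge\alpha D_t^{\max}$, for a fixed $\alpha\in(0,1]$.

**Theorem 3.1 (Alignment without collapse).** *Let $\mu_1,\dots,\mu_k$ have finite second moments.*

*(a) The random and greedy rules satisfy, respectively,*
$$\sum_{t\ge0}\mathbb E\,D_t^{\rm avg}\le\frac{V_0}{m},\qquad\sum_{t\ge0}D_t^{\max}\le\frac{V_0}{\alpha}.$$

*(b) If $\kappa<\infty$, then $V_t\ge e^{-\kappa}V_0$ for all $t$, and the two rules satisfy, respectively,*
$$\sum_{t\ge0}\mathbb E\,\Delta_t^{\rm avg}\le\frac{\kappa d}{m},\qquad\sum_{t\ge0}\Delta_t^{\max}\le\frac{\kappa d}{\alpha}.$$

*(c) Under either rule, almost surely, $\mathcal W_1(\mu_s^t,\mu_{s'}^t)\to0$ for all $s,s'$. The iterates are relatively compact in $\mathcal W_1$, and each limit point has the form $(\lambda,\dots,\lambda)$. If $\kappa<\infty$, then $\lambda$ has a density, $h(\lambda)\ge H_0$, and the variance of $\lambda$ lies in $[e^{-\kappa}V_0,V_0]$.*

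Dividing these sums by $T$ bounds the average, and hence the best, of the first $T$ iterates. With random bases ($m=d$), the relative rate is $\kappa/T$. With the greedy rule, one of the first $\lceil\kappa d/(\alpha\varepsilon)\rceil$ iterates has relative discrepancy at most $\varepsilon$ in every direction simultaneously. The greedy bound cannot be substantially improved.

**Proposition 3.2 (Lower bound).** *For every $d$ and $c<1/2$, there are two Gaussian laws with $\kappa>0$ for which any rule using one direction per step has $\Delta_t^{\max}\ge c\kappa$ for all $t<d$. In particular, $\sum_t\Delta_t^{\max}\ge c\kappa d$.*

**Moving to a fixed target.** Now put all the weight on one law $\nu$. This law no longer moves, and the step for a source $X\sim\mu$ along a basis $P=(\theta_1,\dots,\theta_d)$ becomes
$$X'=\sum_{j=1}^dQ_{\nu^{\theta_j}}(R_{\theta_j})\,\theta_j,\tag{3}$$
where $R_{\theta_j}$ is the rank of $X$ along $\theta_j$ and $Q_{\nu^{\theta_j}}$ is the quantile function of $\nu^{\theta_j}$. IDT iterates (3) with independent Haar-distributed bases. For two point clouds of equal size, a step consists of $d$ sorts.

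Theorem 2.3 gives no information here, since the source has weight zero. Nevertheless, convergence holds in a strong form.

**Theorem 3.3 (IDT terminates).** *Let $d\ge3$ and let $\nu$ have finite support. There are $M\in\mathbb N$ and $c>0$, depending only on $\nu$, such that for every initial law $\mu^0$ on $\mathbb R^d$,*
$$\mathbb P(\mu^t\ne\nu)\le(1-c)^{\lfloor t/M\rfloor}.$$
*Almost surely, $\mu^t=\nu$ for all large $t$.*

The atoms may have arbitrary weights and need not be in general position. The proof builds an open set of sequences of $M$ bases, each of which sends every source to $\nu$, much like a synchronizing word of an automaton. Near a basis at which two atoms tie, a small rotation acts as a comparator in a sorting network. Enough such comparators force all coordinates of a point to be copied from the same atom. We do not obtain useful estimates of $M$ or $c$.

## 4 Statistical analysis

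Suppose that the laws are available only through samples, and that the learned maps are to be applied to new points. We build one layer per round, with one direction per layer. Each round uses fresh observations, passed through the earlier layers.

Fix an integer $\ell\ge2$, and let $L=\lceil\ell/\min_sp_s\rceil$, $K=L^2$ and $n=L^6$.

**Algorithm 1 (one layer along $\theta$).**

1. Draw $\ell$ pilot scores $\theta\cdot X_s$ from each group. Let $I$ be the smallest interval containing all of them, and let $c_s$ be the first pilot score of group $s$. Divide $I$ into $K$ equal bins.
2. Draw $n$ more scores from each group, replacing those outside $I$ by $c_s$. Let $\hat\pi_s$ be their histogram density, with one added to every bin count.
3. Let $G_s:I\to I$ be the increasing map sending $\hat\pi_s$ to the barycenter of $\hat\pi_1,\dots,\hat\pi_k$. Set $G_s(u)=u$ outside $I$.
4. The layer replaces the score $u$ of a point of group $s$ by $G_s(J(u))$. Here $J(u)$ is uniform on the bin of $u$ if $u\in I$, and $J(u)=u$ otherwise.

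The randomization $J$ is a form of jittering, which is also used for one-dimensional post-processing in [4].

In this section $\mu_s^t$ is the law of a *new* point after $t$ layers, given the training data and the directions. Second moments alone do not allow uniform estimation in $\mathcal W_2$. We therefore measure the error by $\Gamma(\theta)$, defined like $\Delta(\theta)$ with $\mathcal W_1$ in place of $\mathcal W_2$.

**Theorem 4.1 (Finite-sample guarantee).** *Assume finite second moments and $\kappa<\infty$.*

*(a) With independent uniform directions,*
$$\frac1T\sum_{t<T}\mathbb E\,\Gamma_t^{\rm avg}\le\frac{2\kappa d}{T}+\frac{C\log L}{\ell}.$$

*(b) If each direction maximizes the empirical version of $\Gamma_t$ on $n'\ge d$ further observations per group, then*
$$\frac1T\sum_{t<T}\mathbb E\,\Gamma_t^{\max}\le\frac{4\kappa d}{T}+\frac{C(d+\log L)}{\ell}+\frac{Cd^{3/2}}{\sqrt{n'}}.$$

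*In both cases, $\mathbb EH_t\ge H_0-Ct(\log L)/\ell$.*

In (a), the batch size needed for a given accuracy does not depend on $d$. For bounded $\kappa$, the total sample size is thus linear in $d$. In (b) it is polynomial in $d$. We have not optimized the exponents, and (b) makes no claim about the cost of finding the direction.

## 5 Conclusion and perspectives

Barycentric slice matching aligns any finite family of laws with finite second moments, and finite entropy prevents it from doing so by collapse. With a fixed, finitely supported target and $d\ge3$, IDT terminates at the target.

For IDT, general continuous targets, the planar case and effective bounds on the termination time remain open. For the barycentric scheme, we have not shown that the limit point is unique or that it is close to the $d$-dimensional Wasserstein barycenter. Alignment in total variation would also be valuable, since it would justify translating between groups by inverting the learned maps.

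# Appendix

Appendices A and B treat the barycentric scheme, Appendix C the fixed target, and Appendix D the finite-sample bound.

## A Proof of Theorem 2.3

We recall three classical facts.

- On the line, $\mathcal W_2$ is the $L^2(0,1)$ distance between quantile functions [19].
- The rank $R_{s,\theta}$ is uniform on $[0,1]$, and $Q_{s,\theta}(R_{s,\theta})=\theta\cdot X_s$ almost surely [17].
- Gaussians maximize entropy for a given second moment.

The last fact and the concavity of the logarithm give
$$V\ge\frac{d}{2\pi e}\,e^{2H/d}.\tag{4}$$

The next lemma is the one-dimensional case of displacement convexity [1, 16].

**Lemma A.1.** *Let $\lambda_1,\dots,\lambda_k$ be laws on $\mathbb R$ with finite entropies and second moments. Their barycenter $\bar\lambda$ has a density, and $h(\bar\lambda)\ge\sum_sp_sh(\lambda_s)$.*

*Proof.* Let $Q_s$ and $\bar Q$ be the quantile functions. Every increment of $\bar Q$ is at least $p_1$ times the corresponding increment of $Q_1$. Hence $Q_1=\phi\circ\bar Q$ for a Lipschitz function $\phi$. If $A$ is a Lebesgue null set, so is $\phi(A)$, and $\bar\lambda(A)\le\lambda_1(\phi(A))=0$. Thus $\bar\lambda$ has a density.

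For any law with density $f$, differentiating $F(Q(u))=u$ gives $Q'(u)=1/f(Q(u))$ almost everywhere. Its entropy is therefore $\int_0^1\log Q'$. The claim follows from $\log\sum_sp_sQ_s'\ge\sum_sp_s\log Q_s'$. ∎

*Proof of Theorem 2.3.* An update along $\theta$ leaves the orthogonal coordinates unchanged. The step (1) is thus a composition of single-direction steps, and it suffices to treat one direction, which we omit from the subscripts.

The new score has quantile function $\bar Q$ in every group. Since $\int\bar Q=\sum_sp_s\int Q_s$, the pooled mean is preserved. Moreover,
$$V-V'=\sum_sp_s\int Q_s^2-\int\bar Q^2=\frac12\sum_{s,s'}p_sp_{s'}\int(Q_s-Q_{s'})^2=D(\theta).$$

For the entropy we may assume $H>-\infty$. Write $X_s=(U_s,Z_s)$, with $U_s=\theta\cdot X_s$ and $Z_s\in\theta^\perp$. Then
$$h(X_s)=h(U_s)+h(Z_s)-I(U_s;Z_s),$$
where $I$ denotes mutual information. All terms are finite, because $h(X_s)>-\infty$ and the second moments are finite.

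The new score $U_s'$ and the old score $U_s$ almost surely determine each other, since $Q_s$ and $\bar Q$ are strictly increasing. The mutual information is therefore unchanged. By Lemma A.1, $U_s'$ has finite entropy, so the same decomposition applies to $X'_s$. Consequently,
$$h(X_s')-h(X_s)=h(U_s')-h(U_s).$$
Averaging over $s$ and applying Lemma A.1 gives $H'\ge H$. ∎

## B Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* **Part (a).** Telescoping Theorem 2.3 gives
$$\sum_t\sum_{\theta\in\Theta_t}D_t(\theta)\le V_0 .$$
Under the random rule, each direction is uniform and independent of the past, so the inner sum has conditional expectation $mD_t^{\rm avg}$. Under the greedy rule, it is at least $\alpha D_t^{\max}$.

**Part (b).** By (4) and $H_t\ge H_0$, we have $V_t\ge e^{-\kappa}V_0$. Using $1-x\le-\log x$,
$$\sum_t\sum_{\theta\in\Theta_t}\Delta_t(\theta)=d\sum_t\Big(1-\frac{V_{t+1}}{V_t}\Big)\le d\sum_t\log\frac{V_t}{V_{t+1}}\le\kappa d .$$
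We conclude as in (a).

**Part (c).** By (a), $D_t^{\rm avg}\to0$ almost surely. The second moment of $\mu_s^t$ about $\bar x$ is at most $V_0/p_s$, which gives relative compactness in $\mathcal W_1$.

Let $(\lambda_s)_s$ be the limit of a subsequence. Lower semicontinuity of $\mathcal W_2$ and Fatou's lemma give $\lambda_s^\theta=\lambda_{s'}^\theta$ for almost every $\theta$. The characteristic functions then agree almost everywhere, hence everywhere, and all the $\lambda_s$ equal one law $\lambda$. Since this holds for every limit point, $\mathcal W_1(\mu^t_s,\mu^t_{s'})\to0$.

Finally, let $g(x)=c_de^{-|x|}$ be a probability density. Then
$$h(\mu)=-\mathrm{KL}(\mu\|g)+\int|x|\,d\mu-\log c_d .$$
Relative entropy is lower semicontinuous, so $h$ is upper semicontinuous in $\mathcal W_1$. This gives $h(\lambda)\ge H_0$. The variance of $\lambda$ is at least $e^{-\kappa}V_0$ by (4), and at most $V_0$ by Fatou's lemma. ∎

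*Proof of Proposition 3.2.* Take $\mathcal N(0,(1+\eta)^2I)$ and $\mathcal N(0,(1-\eta)^2I)$ with equal weights. Then
$$V_0=d(1+\eta^2),\qquad D_0(\theta)=\eta^2,\qquad\kappa=\log\frac{1+\eta^2}{1-\eta^2}.$$
After $t<d$ steps, some unit vector is orthogonal to all the directions used, and the projections on it have not changed. Since $V_t\le V_0$, we get $\Delta_t^{\max}\ge\eta^2/(1+\eta^2)$. The ratio of this number to $\kappa$ tends to $1/2$ as $\eta\to0$. ∎

## C Proof of Theorem 3.3

Write $\nu=\sum_{a=1}^Nq_a\delta_{y_a}$, with distinct atoms and positive weights. The case $N=1$ is trivial, so let $N\ge2$.

A unit vector is *generic* if the projections of the atoms on it are distinct. A basis is generic if all its vectors are. After a step along a generic basis $P$, whatever the previous law,
$$X=x_P(A),\qquad\text{where}\quad x_P(a_1,\dots,a_d)=\sum_j(\theta_j\cdot y_{a_j})\,\theta_j .$$
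Here $A=(A_1,\dots,A_d)$ is a vector of random *labels*, each with law $q$. If all the labels coincide, then $X=y_{A_d}\sim\nu$. We will find a sequence of bases that forces this.

**Step 1: walls.** Number the atoms so that
$$\mathcal C=\{\theta:\ |\theta|=1,\ \theta\cdot y_1<\dots<\theta\cdot y_N\}$$
is nonempty, and let $\Omega=\{P\in SO(d):\theta_d\in\mathcal C\}$. This set is open. It is connected, being a bundle over the connected set $\mathcal C$ with fibre $SO(d-1)$.

Let $\mathcal V$ contain one representative of each line spanned by a difference $y_a-y_b$, $a\neq b$. For $j<d$ and $v\in\mathcal V$, define the *wall*
$$W_{j,v}=\{P\in\Omega:\theta_j\cdot v=0\}.$$
The generic bases in $\Omega$ are those on no wall. Each wall is nonempty: since $d\ge3$, we can choose $\theta_j$ orthogonal to both $v$ and a given $\theta_d\in\mathcal C$.

Under infinitesimal rotations, the differential of $\theta_j\cdot v$ is represented by $\theta_j\wedge v$, which is nonzero on the wall. Each wall is therefore a smooth hypersurface. Two distinct walls $W_{j,v}$ and $W_{i,v'}$ meet transversally unless $\mathrm{span}(\theta_j,v)=\mathrm{span}(\theta_i,v')$. For $i=j$ this cannot happen. For $i\ne j$ it forces $\theta_i\parallel v$, a condition of codimension $d-1\ge2$.

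Let $Z$ be the set of bases lying on two or more walls. It is closed in $\Omega$ and is contained in finitely many submanifolds of codimension at least two. Hence $\Omega\setminus Z$ is connected and meets every wall.

**Step 2: two kinds of moves.** Consider consecutive generic bases $P,P'\in\Omega$.

Say that coordinate $i$ is *idle* if, for all label vectors $a,b$,
$$\theta_i'\cdot y_{a_i}<\theta_i'\cdot y_{b_i}\ \Longrightarrow\ \theta_i'\cdot x_P(a)<\theta_i'\cdot x_P(b).\tag{5}$$
In that case the events $\{A_i=r\}$ are ordered along $\theta_i'$ like the atoms $y_r$, and they have the same masses $q_r$. The step along $P'$ therefore leaves $A_i$ unchanged.

A move is *idle* if every coordinate is idle. Among generic pairs, condition (5) is open, and it holds when $P'=P$. So any path of generic bases can be followed by finitely many idle moves.

Next, let $P^\circ\in W_{j,v}\setminus Z$. Partition the labels into *classes* according to the value of $\theta_j^\circ\cdot y_a$. Two distinct labels share a class exactly when their atoms differ by a multiple of $v$. Let $P'$ be obtained by rotating $P^\circ$ through a small angle $\delta\ne0$ in the plane of $\theta_j^\circ$ and $\theta_d^\circ$. Then
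$$\begin{aligned}\theta_j'\cdot x_{P^\circ}(a)&=\cos\delta\;\theta_j^\circ\cdot y_{a_j}+\sin\delta\;\theta_d^\circ\cdot y_{a_d},\\ \theta_j'\cdot y_r&=\cos\delta\;\theta_j^\circ\cdot y_r+\sin\delta\;\theta_d^\circ\cdot y_r .\end{aligned}$$

For small $|\delta|$, the basis $P'$ is generic and lies in $\Omega$, and the following hold with $P=P^\circ$.

- Along $\theta_j'$, the points $x_P(a)$ are ordered first by the class of $a_j$ and then by $\mathrm{sign}(\delta)\,a_d$. We require nothing when both keys agree.
- Along $\theta_j'$, the atoms $y_r$ are ordered first by class and then by $\mathrm{sign}(\delta)\,r$.
- Condition (5) holds for every $i\ne j$.

These are finitely many strict inequalities. With $\delta$ fixed, they remain true for every generic $P$ close enough to $P^\circ$.

We call such a move $P\to P'$ a $(j,v)$-*sort*. It preserves $A_i$ for $i\ne j$. For each class $\Lambda$ it preserves the event $\{A_j\in\Lambda\}$, and on this event it makes the new label $A_j$ comonotone with $A_d$. This holds for either sign of $\delta$, because the sign reverses both orders. The label $B:=A_d$ is changed by neither kind of move.

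**Step 3: every sort can be scheduled.** Each $P^\circ\in\Omega\setminus Z$ has a neighbourhood in which any generic basis can be taken to any other by idle moves and sorts. This is clear when $P^\circ$ is generic.

If $P^\circ\in W_{j,v}$, take a neighbourhood that meets no other wall and that $W_{j,v}$ divides into two connected sides. We have $\theta_j'\cdot v=\sin\delta\;\theta_d^\circ\cdot v$ and $\theta_d^\circ\cdot v\ne0$, so we can choose $\delta$ such that $P'$ lies on the side of the destination. We approach $P^\circ$ by idle moves, jump to $P'$, and finish by idle moves. This route contains a $(j,v)$-sort.

Since $\Omega\setminus Z$ is connected and generic bases are dense, these local routes can be chained between any two generic bases of $\Omega$. Every wall meets $\Omega\setminus Z$. Hence, from any generic basis in $\Omega$, there is a finite sequence of idle moves and sorts that contains a $(j,v)$-sort for every $j<d$ and $v\in\mathcal V$. We call it a *sweep*.

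**Step 4: $N^2$ sweeps suffice.** Fix $j<d$. Say that a label $a$ is *settled* if $\{A_j=a\}=\{B=a\}$ almost surely. Let $r$ be the smallest unsettled label, and put
$$a^*=\max\{a:\ \mathbb P(B=r,\ A_j=a)>0\}.$$
The labels below $r$ are settled, so $A_j\ge r$ on $\{B=r\}$. Moreover $a^*>r$, since otherwise $\{B=r\}\subset\{A_j=r\}$, and these two events have equal mass.

Consider a $(j,v)$-sort and a class $\Lambda$. On $\{A_j\in\Lambda\}$, the values of $B$ below $r$ are exactly the labels $a\in\Lambda$ below $r$, with masses $q_a$. The comonotone coupling therefore keeps them settled.

The mass with $B=r$ comes next, and it fills the lowest remaining labels of $\Lambda$. Before the sort it fitted within $\Lambda\cap[r,a^*]$, so it still does. Thus $a^*$ never increases. If $r\in\Lambda$, all this mass moves to label $r$, because it is at most $q_r$. In particular, a sort with $v\parallel y_{a^*}-y_r$ strictly decreases $a^*$.

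Each sweep therefore settles $r$ or decreases $a^*$. After $N^2$ sweeps, $A_j=B$ for every $j$, and $X\sim\nu$.

**Step 5: conclusion.** Take any generic basis in $\Omega$ followed by $N^2$ sweeps, and let $M$ be the length of this sequence. It does not depend on the source. Its effect is guaranteed by finitely many strict inequalities, so all nearby sequences also send every source to $\nu$. These sequences have Haar probability $c>0$.

Disjoint blocks of $M$ steps are independent, and $\nu$ is a fixed point of (3). The theorem follows. ∎

## D Proof of Theorem 4.1

We first analyse one layer, conditionally on the past and on its direction. The algorithm is translation equivariant, so we may assume $\bar x=0$. Put $U_s=\theta\cdot X_s$, $\sigma_s^2=\mathbb EU_s^2$ and $\sigma^2=\sum_sp_s\sigma_s^2$.

**Lemma D.1.** *If $V$ and $H$ are finite, they remain finite after the layer, and*
$$\mathbb EV'\le V-\frac{V}{2d}\,\Gamma(\theta)+\frac{C\sigma^2}{\ell},\qquad\mathbb EH'\ge H-\frac{C\log L}{\ell}.$$

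*Proof.* **Sampling errors.** Let $\rho=\max_{u\in I}|u|$ and let $\omega$ be the bin width. Bounding $\rho^2$ by the sum of the squared pilot scores, and using $\omega\le2\rho/K$, we get
$$\mathbb E\rho^2\le L\sigma^2,\qquad\mathbb E\omega^2\le4\sigma^2/L^3.\tag{6}$$

Let $\tau_s=\mathbb P(U_s\notin I\mid\text{pilot})$. By exchangeability, a new score falls outside the range of the last $\ell-1$ pilot scores of its group with probability $2/\ell$. This event is independent of $c_s$, so
$$\mathbb E\tau_s\le2/\ell,\qquad\mathbb E[\tau_sc_s^2]\le2\sigma_s^2/\ell.\tag{7}$$

Let $\tilde U_s$ equal $U_s$ if $U_s\in I$, and $c_s$ otherwise. Given the pilot, let $\pi_s$ be the law of $J(\tilde U_s)$, and put $e_s=\|\hat\pi_s-\pi_s\|_1\le2$. The usual multinomial bound gives
$$\mathbb E[e_s\mid\text{pilot}]\le\sqrt{K/n}+2K/n\le3/L^2.\tag{8}$$

Let $\beta_s$ be the uniform law on the bin of $c_s$. For any bounded $g$ that vanishes outside $I$,
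$$\mathbb E[g(J(U_s))\mid\text{data}]=\int g\,d\hat\pi_s+\int g\,d(\pi_s-\hat\pi_s)-\tau_s\int g\,d\beta_s.\tag{9}$$

**Variance.** Let $\hat D=\frac12\sum_{s,s'}p_sp_{s'}\mathcal W_2^2(\hat\pi_s,\hat\pi_{s'})$. Jittering raises the second moment of $U_s$ by at most $2\omega\sigma_s+\omega^2$.

Apply (9) to $g(u)=G_s(u)^2-u^2$. By the computation in Appendix A, the first terms on the right have weighted sum $-\hat D$. The new variance is at most the new second moment, so
$$V'\le V-\hat D+\sum_sp_s\big(2\omega\sigma_s+\omega^2+\rho^2e_s+\tau_s(|c_s|+\omega)^2\big).$$
By (6)–(8), $\mathbb EV'\le V-\mathbb E\hat D+C\sigma^2/\ell$.

To compare $\hat D$ with $\Gamma(\theta)$, pass from $U_s$ to $\tilde U_s$, then to $\pi_s$, and then to $\hat\pi_s$. This gives
$$a_s:=\mathcal W_1(\mu_s^\theta,\hat\pi_s)\le\sigma_s\sqrt{\tau_s}+\tau_s|c_s|+\omega+\rho e_s .$$
By (6)–(8) again, $\sum_sp_s\mathbb Ea_s^2\le C\sigma^2/\ell$. The triangle inequality and $\mathcal W_1\le\mathcal W_2$ yield
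$$\frac Vd\,\Gamma(\theta)\le2\hat D+4\sum_sp_sa_s^2,$$
and the first claim follows.

**Entropy.** Jittering averages the density of $X_s$ over segments parallel to $\theta$. By Jensen's inequality, it does not decrease entropy.

The map $G_s$ is a piecewise linear bijection. Every bin has estimated mass at least $1/(n+K)$, so $|\log G_s'|\le\log(n+K)\le C\log L$. By a change of variables, applying $G_s$ adds $\mathbb E[\log G_s'(J(U_s))\mid\text{data}]$ to the entropy.

Apply (9) to $g=\log G_s'$. The first terms have nonnegative weighted sum by Lemma A.1. Thus
$$H'\ge H-C\log L\,\sum_sp_s(e_s+\tau_s),$$
and we conclude by (7) and (8). ∎

*Proof of Theorem 4.1.* The entropy bound follows by summing Lemma D.1 over the layers.

Let $\kappa_t=\log(2\pi eV_t/d)-2H_t/d$. Then $\kappa_0=\kappa$, and $\kappa_t\ge0$ by (4). Since $\log x\le x-1$, Lemma D.1 gives
$$\mathbb E[\kappa_{t+1}\mid\text{past},\theta_t]\le\kappa_t-\frac{\Gamma_t(\theta_t)}{2d}+\frac{C\sigma_t^2}{\ell V_t}+\frac{C\log L}{\ell d},$$
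where $\sigma_t^2$ is the pooled variance along $\theta_t$. Summing over $t$,
$$\sum_{t<T}\mathbb E\,\Gamma_t(\theta_t)\le2\kappa d+\frac C\ell\sum_{t<T}\mathbb E\,\frac{d\,\sigma_t^2}{V_t}+\frac{CT\log L}{\ell}.\tag{10}$$

**Part (a).** Given the past, $\sigma_t^2$ has mean $V_t/d$ and $\Gamma_t(\theta_t)$ has mean $\Gamma_t^{\rm avg}$. Substituting into (10) proves the claim.

**Part (b).** Condition on the past and centre as above. Let $\hat\mu_s$ be the empirical law of the $n'$ observations, and put
$$v_s=\mathbb E|X_s|^2,\qquad b_s=\sup_\theta\mathcal W_1(\hat\mu_s^\theta,\mu_s^\theta).$$

By the Vapnik–Chervonenkis and bounded differences inequalities [8], the supremum of $|\hat\mu_s-\mu_s|$ over halfspaces has $L^2$ norm at most $C\sqrt{d/n'}$. On the line, $\mathcal W_1$ is the $L^1$ distance between distribution functions. We split this integral at $\pm r$ and bound its outer part by $\int(|x|-r)_+\,d(\hat\mu_s+\mu_s)$. This gives
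$$\|b_s\|_{L^2}\le Cr\sqrt{d/n'}+2v_s/r+\sqrt{v_s/n'} .$$
Choosing $r=\sqrt{v_s}\,(n'/d)^{1/4}$, we obtain $\sum_sp_s\mathbb Eb_s^2\le CV_t\sqrt{d/n'}$.

By Minkowski's inequality, $\sqrt{V_t\Gamma_t(\theta)/d}$ differs from its empirical version by at most $(2\sum_sp_sb_s^2)^{1/2}$, uniformly in $\theta$. The empirical maximizer therefore satisfies
$$\Gamma_t^{\max}\le2\,\Gamma_t(\theta_t)+\frac{16d}{V_t}\sum_sp_sb_s^2 .$$
Taking expectations and using (10) with $\sigma_t^2\le V_t$ completes the proof. ∎
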